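\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\ii}{\mathrm{i}}

\title{High-dimensional semi-supervised inference of the mean:\\
a short proof by self-normalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cross-fitted semi-supervised estimator gives root-$n$ confidence intervals for the mean of an outcome once the fitted regression converges, however slowly. This theorem of Zhang and Bradic has been proved by one argument for the estimator and a longer one for its standard error. We show that a single argument is enough. The bias-corrected variance estimate is the squared length of a vector whose coordinates add to zero, and one linear equation ties this vector to a vector with independent coordinates. Summing the equation gives the normal limit, and taking its length gives consistency of the standard error. The proof is self-contained and treats linear and nonlinear outcome models together. It also allows the asymptotic variance to vanish.
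\end{abstract}

\noindent\textit{Some key words}: Cross-fitting; Model misspecification; Self-normalized sum; Semi-supervised inference.

\section{Introduction}

Let $(X_i,Y_i)_{i=1}^n$ be independent copies of a pair $(X,Y)\in\mathbb R^{p-1}\times\mathbb R$, and let $(X_i)_{i=n+1}^{m+n}$ be further independent copies of $X$ whose outcomes are not recorded. The target is $\theta=E(Y)$. The law of $(X,Y)$, the dimension $p$ and the number $m$ may all change with $n$, and the labeled fraction $\tau_n=n/(m+n)$ may tend to zero. Extending the least-squares method of \citet{zbc}, \citet{zb} showed that a cross-fitted estimator of $\theta$ is asymptotically normal and yields valid confidence intervals. They need only $2+c$ moments and consistency of a possibly misspecified outcome model. This is their main result, stated as Theorems 2 and 3 for linear models and as Theorem 5 for general ones.

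Our contribution is a short proof of these three theorems. The closest earlier arguments that we know concern variants of the result. \citet[Theorem 1]{kim} treat two folds and a fixed limiting regression, with a separate jackknife analysis for the variance. \citet[Theorem 1 and Corollary 1]{zc} average the predictions over the unlabeled sample alone, and take consistent variance estimates as a hypothesis. \citet[Theorem 5.1]{lk} obtain the normal limit from a conditional Chebyshev bound, for a fixed law, a correct model and $\lim\tau_n\in(0,1)$. \citet[Theorem 2]{cl} allow misspecification and any ratio of sample sizes under a fixed law. They prove the normal limit, and then analyze the variance estimate on each of the two samples. In our proof the variance estimate needs no analysis of its own. It comes from the same equation as the normal limit, and the same two short calculations control both.

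The ingredients are familiar. Taking second moments given the training folds is the standard device of sample splitting; see \citet{schick}, \citet{dml} and \citet[Lemma 2]{kbg}. When labels are assigned at random, it is usual to estimate the variance from squared scores, as in the supplement of \citet{zb} and in \citet{yu}, and comparing such an estimate with its oracle version by the triangle inequality is folklore. The joint characteristic function of a sum and a sum of squares is a classical tool for self-normalized sums \citep{logan}; see \citet{shao} for a survey of that field. What we add is the observation that the two-component variance estimate of \citet{zb} is exactly a sum of squared scores, together with a moment identity that handles the fitting and the centering at once. We do not revisit their results on the outcome variance, the coefficient of determination or treatment effects.

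\section{Inference on the mean}

\subsection{From cross-fitting to self-normalization}\label{s:id}

Fix $K\geq2$. Split $\{1,\dots,m+n\}$, without looking at the data, into folds $J_1,\dots,J_K$ of size $M$, each containing $N$ labeled indices, so that $N/M=\tau_n$. Let $\hat g^{(-k)}$ be a regression function fitted to the labeled observations outside $J_k$. Center its predictions within the fold:
\[
\hat h_i=\hat g^{(-k)}(X_i)-M^{-1}\sum_{j\in J_k}\hat g^{(-k)}(X_j)\qquad(i\in J_k).
\]
In this notation the estimator and the residuals of \citet{zb} are
\[
\hat\theta=n^{-1}\sum_{i=1}^n(Y_i-\hat h_i),\qquad
\hat\varepsilon_i=Y_i-\hat\theta-\hat h_i\quad(i\leq n).
\]
Their estimates of the unexplained and the explained variance are
\[
\hat\sigma_\varepsilon^2=n^{-1}\sum_{i=1}^n\hat\varepsilon_i^2,\qquad
\hat b^2=(m+n)^{-1}\sum_{i=1}^{m+n}\hat h_i^2+2n^{-1}\sum_{i=1}^n\hat h_i\hat\varepsilon_i .
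\]
With $z_{1-\alpha/2}$ the standard normal quantile, their interval is
\begin{equation}\label{ci}
\hat\theta\pm z_{1-\alpha/2}(\hat V/n)^{1/2},\qquad
\hat V=\hat\sigma_\varepsilon^2+\tau_n\hat b^2 .
\end{equation}

Let $g^*$ be a nonrandom function, possibly depending on $n$, that the fits approximate. Throughout, $Y$ and $g^*(X)$ are square integrable. Put
\[
h=g^*(X)-E\{g^*(X)\},\quad \varepsilon=Y-\theta-h,\quad
b^2=E(h^2),\quad \sigma_\varepsilon^2=E(\varepsilon^2).
\]
Write $h_i$ and $\varepsilon_i$ for the values at observation $i$, with the convention $\varepsilon_i=\hat\varepsilon_i=0$ for $i>n$. Unmarked sums run over $1\leq i\leq m+n$. The proof compares two vectors $u,\hat u\in\mathbb R^{m+n}$, given by
\[
u_i=n^{-1/2}(\varepsilon_i+\tau_nh_i),\qquad
\hat u_i=n^{-1/2}(\hat\varepsilon_i+\tau_n\hat h_i).
\]
The $u_i$ are independent and centered, and their variances add to
\begin{equation}\label{V}
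V=\sigma_\varepsilon^2+\tau_n\{b^2+2E(\varepsilon h)\}.
\end{equation}
The $\hat u_i$ satisfy
\begin{equation}\label{ss}
\sum\hat u_i=0,\qquad \sum\hat u_i^2=\hat V .
\end{equation}
The first equality holds because $\sum\hat\varepsilon_i=\sum\hat h_i=0$. For the second, expand the square and use $\tau_n/n=1/(m+n)$: the bias correction in $\hat b^2$ supplies exactly the cross term. In particular $\hat V\geq0$, whatever the sign of $\hat b^2$.

Let $T_i=1_{\{i\leq n\}}$, $\Delta_i=\hat h_i-h_i$ and $w_i=n^{-1/2}(T_i-\tau_n)$. The weights $w_i$ add to zero on every fold, and $\sum w_i^2=1-\tau_n\leq1$. Since $\varepsilon_i-\hat\varepsilon_i=T_i(\Delta_i+\hat\theta-\theta)$,
\begin{equation}\label{key}
u_i-\hat u_i=w_i\Delta_i+n^{-1/2}T_i(\hat\theta-\theta).
\end{equation}
Take first the sum of \eqref{key} and then its Euclidean length. By \eqref{ss} and the triangle inequality,
\begin{align}
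n^{1/2}(\hat\theta-\theta)&=\sum u_i-\sum w_i\Delta_i,\label{sum}\\
\Bigl|\hat V^{1/2}-\Bigl(\sum u_i^2\Bigr)^{1/2}\Bigr|
&\leq\Bigl(\sum w_i^2\Delta_i^2\Bigr)^{1/2}+|\hat\theta-\theta|.\label{len}
\end{align}
It remains to find the sum and the length of the two vectors $(w_i\Delta_i)$ and $(u_i)$. Lemma~\ref{l:fit} in the Supplementary Material does this for the first vector, and Lemma~\ref{l:cf} for the second.

\subsection{Root-$n$ consistency and asymptotic normality}

For the linear working model, take $g^*(x)=(1,x^\T)\beta^*$, where $\beta^*$ minimizes $E\{Y-(1,X^\T)\beta\}^2$, and take $\hat g^{(-k)}(x)=(1,x^\T)\hat\beta^{(-k)}$. The regression of $Y$ on $X$ need not be linear. The assumptions are Conditions 1 and 4 of \citet{zb}.

\begin{condition}\label{c:mom}
The matrix $C=\mathrm{cov}(X)$ is nonsingular. With $Z=C^{-1/2}\{X-E(X)\}$, there are constants $c,c_1>0$ such that $\lambda_{\max}(C)$, $\sup_{\|a\|_2=1}E|a^\T Z|^{2+c}$ and $E|Y|^{2+c}$ are at most $c_1$.
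\end{condition}

\begin{condition}\label{c:beta}
For every $k$, $\|\hat\beta^{(-k)}-\beta^*\|_2=o_P(1)$.
\end{condition}

\begin{theorem}[\citealp{zb}]\label{t:lin}
Assume Condition \ref{c:mom}.
\begin{enumerate}
\item[(a)] If $\|\hat\beta^{(-k)}-\beta^*\|_2=O_P(1)$ for every $k$, then $\hat\theta-\theta=O_P(n^{-1/2})$.
\item[(b)] Under Condition \ref{c:beta}, $\hat\sigma_\varepsilon^2=\sigma_\varepsilon^2+o_P(1)$ and $\hat b^2=b^2+o_P(1)$.
\item[(c)] Under Condition \ref{c:beta}, if $\tau_n\to\tau\in[0,1]$ and $\sigma_\varepsilon^2+\tau b^2$ is bounded away from zero, then
\[
n^{1/2}(\sigma_\varepsilon^2+\tau b^2)^{-1/2}(\hat\theta-\theta)\to N(0,1)
\]
in distribution, $\hat V=\sigma_\varepsilon^2+\tau b^2+o_P(1)$, and the coverage of \eqref{ci} tends to $1-\alpha$.
\end{enumerate}
\end{theorem}

Parts (b) and (c) are their Theorems 2 and 3, and part (a) is the claim about the mean in their Theorem 1. The limit in (c) is standardized because $\sigma_\varepsilon^2$ and $b^2$ may vary with $n$.

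The lower bound on the variance is explicit in their Theorem 2. It must also be understood in the coverage claim of their Theorem 3 and in the positivity proviso of their Theorem 5. To see this, let $Y$ be Bernoulli with mean $n^{-2}$, independent of a standard Gaussian $X$, and let $\hat\beta^{(-k)}=0$. Conditions \ref{c:mom} and \ref{c:beta} hold and the variance is positive. Yet all observed outcomes vanish with probability tending to one, so the standardized error tends to zero and the interval $\{0\}$ misses $\theta$.

\section{General outcome models}

Nothing in \S\ref{s:id} used linearity. For an arbitrary learner, measure the error of the fits by
\[
r_k^2=\var_X\{\hat g^{(-k)}(X)-g^*(X)\},\qquad r=\max_{k\leq K}r_k .
\]
The variance is over a new observation $X$ with the fit held fixed, and is infinite if the fit is not square integrable. Recall $V$ from \eqref{V}.

\begin{condition}\label{c:gen}
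There are constants $q\in(2,3]$ and $c_2>0$ such that, for large $n$, $V>0$ and
$E|\varepsilon|^q+\tau_n^{q/2}E|h|^q\leq c_2V^{q/2}$. Moreover, $r^2/V=o_P(1)$.
\end{condition}

\begin{theorem}\label{t:gen}
Under Condition \ref{c:gen}, $(n/V)^{1/2}(\hat\theta-\theta)\to N(0,1)$ in distribution and $\hat V/V\to1$ in probability. Hence the coverage of \eqref{ci} tends to $1-\alpha$.
\end{theorem}

\begin{corollary}\label{cor}
Suppose that $E|Y|^{2+c}$ and $E|g^*(X)|^{2+c}$ are bounded for some $c>0$, that $E(\varepsilon h)=0$, and that $r=o_P(1)$. Then parts (b) and (c) of Theorem \ref{t:lin} hold for any learner, with these assumptions in place of Conditions \ref{c:mom} and \ref{c:beta}.
\end{corollary}

Corollary \ref{cor} contains Theorem 5 of \citet{zb}, whose standing assumptions give $E\{g^*(X)\}=\theta$ and $E(\varepsilon h)=0$. Theorem \ref{t:gen} is more general. It does not need $\varepsilon$ and $h$ to be uncorrelated, $m$ to diverge, $\tau_n$ to converge, or $V$ to stay away from zero. For example, if $\varepsilon$ and $h$ are uncorrelated and Gaussian, the moment bound in Condition \ref{c:gen} holds whatever their variances. The interval then remains valid when $V\to0$, where $\hat\theta$ converges faster than root $n$, provided that $r^2/V=o_P(1)$.

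The proof of Theorem \ref{t:gen} dispenses with several steps of the original argument. There is no term-by-term expansion of $\hat\sigma_\varepsilon^2$ and $\hat b^2$, and so no cross terms to bound. There is no separate estimate of the fold means, no law of large numbers by truncation, no division into cases according to which variance component vanishes, and no second proof for nonlinear models. In contrast to the proof of \citet{cl}, the two samples are never analyzed separately. For the normal limit alone, our argument follows the usual route and the saving is small. The gain is that the same lines now prove the validity of the interval.

\appendix
\section*{Supplementary material}

The proofs below use \S\ref{s:id}, elementary inequalities, Slutsky's lemma and L\'evy's continuity theorem. The last states that random variables converge in distribution to $W$ if their characteristic functions converge pointwise to that of $W$.

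\section{Notation}

Limits are taken as $n\to\infty$, with $K$ fixed. We write $E_k$ for expectation given the labeled observations outside $J_k$ and any independent randomization used by the learner. Under $E_k$, the function $\hat g^{(-k)}$ is fixed and the $X_i$, $i\in J_k$, are independent copies of $X$. For a random $R\in[0,\infty]$, $W=O_P(R)$ means that $\limsup_n\pr(|W|>AR)\to0$ as $A\to\infty$.

\section{Proofs}

\subsection{Two auxiliary lemmas}

The first lemma is the only place where cross-fitting is used.

\begin{lemma}\label{l:fit}
We have $\sum w_i\Delta_i=O_P(r)$. For nonrandom $\pi_i\geq0$ with $\sum\pi_i\leq1$, we have $\sum\pi_i\Delta_i^2=O_P(r^2+b^2/M)$.
\end{lemma}

\begin{proof}
As $K$ is fixed, it suffices to treat one fold $J_k$, on the event $r_k<\infty$. Let $\delta_i$ be $\hat g^{(-k)}(X_i)-g^*(X_i)$ minus its $E_k$-mean, and let bars denote averages over $J_k$. Then $\Delta_i=\delta_i-\bar\delta-\bar h$. Hence, for nonrandom $a_i$,
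\begin{equation}\label{mom}
E_k\Bigl(\sum_{i\in J_k}a_i\Delta_i\Bigr)^2
=E_k\Bigl[\sum_{i\in J_k}\{(a_i-\bar a)\delta_i-\bar ah_i\}\Bigr]^2
=r_k^2\sum_{i\in J_k}(a_i-\bar a)^2+M\bar a^2b^2 .
\end{equation}
The last step uses that the pairs $(\delta_i,h_i)$ are centered, independent and identically distributed under $E_k$, and that $\sum_{i\in J_k}(a_i-\bar a)=0$. For $a=w$ we have $\bar a=0$, so \eqref{mom} is at most $r_k^2$. For $a$ the $i$th coordinate vector, \eqref{mom} gives $E_k(\Delta_i^2)\leq r_k^2+b^2/M$. Both claims follow from Markov's inequality under $E_k$.
\end{proof}

The second lemma is classical. It combines Lyapunov's theorem with the companion law for squares that is associated with Raikov, and we include a proof that gives both.

\begin{lemma}\label{l:cf}
Fix $q\in(2,3]$. For each $n$, let $(\xi_j)$ be finitely many independent centered variables with total variance $v$, and suppose that $\ell=\sum_jE|\xi_j|^q\to0$. Then $\sum_j\xi_j^2=v+o_P(1)$. If $v=1$, then $\sum_j\xi_j\to N(0,1)$ in distribution.
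\end{lemma}

\begin{proof}
Fix real $s,t$ and put $\lambda=\ii t-s^2/2$. Uniformly in real $x$,
\[
\exp(\ii sx+\ii tx^2)=1+\ii sx+\lambda x^2+O(|x|^q),
\]
by Taylor's formula if $|x|\leq1$, and by bounding each term if $|x|>1$. Let $v_j=E(\xi_j^2)$. Once $\ell\leq1$, we have $v_j^2\leq v_j^{q/2}\leq E|\xi_j|^q\leq1$. So $E\exp(\ii s\xi_j+\ii t\xi_j^2)$ and $\exp(\lambda v_j)$ both equal $1+\lambda v_j+O(E|\xi_j|^q)$. Both lie in the unit disc, where $|\prod_j y_j-\prod_j z_j|\leq\sum_j|y_j-z_j|$. By independence,
\[
E\exp\Bigl(\ii s\sum_j\xi_j+\ii t\sum_j\xi_j^2\Bigr)=\exp(\ii tv-s^2v/2)+O(\ell).
\]
Divide by $\exp(\ii tv)$ and apply L\'evy's theorem, with $s=0$ for the first claim and $t=0$ for the second.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{t:gen}]
Dividing $Y$, $g^*$ and the fits by $V^{1/2}$, we may assume that $V=1$. Condition \ref{c:gen} then gives $r=o_P(1)$ and $b^2/M=\tau_nb^2/N=O(1/N)$. Since $q-1\geq q/2$, it also gives
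\[
\sum E|u_i|^q\leq2^qn^{1-q/2}\bigl(E|\varepsilon|^q+\tau_n^{q-1}E|h|^q\bigr)\to0 .
\]
By Lemma \ref{l:fit}, $\sum w_i\Delta_i$ and $\sum w_i^2\Delta_i^2$ are $o_P(1)$. By Lemma \ref{l:cf}, $\sum u_i\to N(0,1)$ and $\sum u_i^2=1+o_P(1)$. Now \eqref{sum} gives $n^{1/2}(\hat\theta-\theta)\to N(0,1)$, and then \eqref{len} gives $\hat V=1+o_P(1)$. The coverage follows by Slutsky's lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lin} and Corollary \ref{cor}]
\emph{Part 1.} We check that the linear model meets the assumptions of the corollary. The normal equations give $E(\varepsilon h)=0$, so $b^2\leq\var(Y)=O(1)$. With $\beta^*_{-1}$ the vector of slopes, $h=a^\T Z$ for $a=C^{1/2}\beta^*_{-1}$, and $\|a\|_2=b$. Thus $E|h|^{2+c}\leq c_1b^{2+c}$, and $g^*(X)=\theta+h$ has a bounded moment of order $2+c$. Finally, $r_k^2\leq c_1\|\hat\beta^{(-k)}-\beta^*\|_2^2$. Linearity plays no further role. In both settings $E(\varepsilon h)=0$, and $E|\varepsilon|^q+E|h|^q=O(1)$ for $q=\min(2+c,3)$.

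\emph{Part 2.} We prove (c). Here $V=\sigma_\varepsilon^2+\tau b^2+o(1)$ is bounded and, for large $n$, bounded away from zero. So Condition \ref{c:gen} holds, and (c) follows from Theorem \ref{t:gen}.

\emph{Part 3.} We prove (a) and (b), which need no lower bound on $V$. Since $E(\sum u_i)^2=V=O(1)$, equation \eqref{sum} and Lemma \ref{l:fit} give $n^{1/2}(\hat\theta-\theta)=O_P(1+r)$, which proves (a).

For (b), write $|x|_l=(l^{-1}\sum_{i\leq l}x_i^2)^{1/2}$, so that
\[
\hat\sigma_\varepsilon^2=|\hat\varepsilon|_n^2,\qquad
\hat b^2=|\hat h|_{m+n}^2+|\hat h+\hat\varepsilon|_n^2-|\hat h|_n^2-|\hat\varepsilon|_n^2 .
\]
By Lemma \ref{l:fit}, $|\Delta|_n$ and $|\Delta|_{m+n}$ are $o_P(1)$, and hence so is $|\hat\varepsilon-\varepsilon|_n\leq|\Delta|_n+|\hat\theta-\theta|$. Removing the hats therefore changes each norm by $o_P(1)$. Without hats, Lemma \ref{l:cf} applies to each norm $|x|_l$, with $\xi_i=l^{-1/2}x_i$ and $\ell=O(l^{1-q/2})$. Up to $o_P(1)$, the four squares in $\hat b^2$ are thus the bounded numbers $b^2$, $b^2+\sigma_\varepsilon^2$, $b^2$ and $\sigma_\varepsilon^2$. This proves (b).
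\end{proof}

\end{document}
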